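\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ot}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\EN}{E_{\mathrm{N}}}
\newcommand{\ED}{E_{\mathrm{D}}}

\title{Quantum Repeaters for PPT Entanglement Exist\\ but Are Exponentially Inefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum repeater carries entanglement over long distances by alternating distillation and swapping. States with positive partial transpose (PPT) cannot be distilled, which leaves the question of whether their entanglement can be carried along a repeater chain by other means. Here we prove a limitation and a possibility. In a chain of independent, finite-dimensional PPT links, the squashed entanglement delivered to the ends is at most that of the first link, halved once for every two further links. This holds in every dimension, for any number of copies and for all protocols of local operations and classical communication. For arbitrary links it holds up to a term linear in their logarithmic negativities. The rate nevertheless need not vanish. For every two-qutrit bound entangled state built from an unextendible product basis, heralded collective measurements on enough copies of that one state entangle the ends of a chain of any length.
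\end{abstract}

The rate at which entanglement can be sent through an optical fibre falls exponentially with the length of the fibre. A quantum repeater removes this exponential. The line is cut into short links, the noisy states on each link are distilled into Einstein-Podolsky-Rosen (EPR) pairs, and the stations between the links join the pairs by entanglement swapping \cite{ZZHE93,BDCZ98}. With ideal local operations, the resulting rate does not depend on the distance. The scheme cannot start if the links are bound entangled, as are all entangled states with positive partial transpose (PPT) \cite{HHH98}. Such states can still be a resource, for instance for secret key \cite{HHHO05}.

B\"auml, Christandl, Horodecki and Winter therefore asked what the most general repeater protocol can do with them \cite{BCHW15}. They bounded the secret key that it can deliver, and they speculated that only distillable entanglement is ``transitive'', in the sense of surviving a repeater. As a quantitative form of this idea, they asked whether the output $\tau$ of a repeater acting on two links $\rho$ and $\tilde\rho$ obeys
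\begin{equation}\label{eq:question}
E(\tau)\le (1-p)\,E(\rho)+p\,\ED(\tilde\rho)
\end{equation}
for some entanglement measure $E$ and some constant $p>0$. Here $\ED$ is the distillable entanglement, and they also proposed the logarithmic negativity $\EN$ in its place. Either version would force PPT entanglement to decay exponentially along a chain. They refuted \eqref{eq:question} for the entanglement of formation and the entanglement cost, and left it open for other measures, among them the squashed entanglement.

Recent work has shown that key and entanglement behave differently here. No key passes through two PPT links \cite{BTH26,He26,DBH26}. Entanglement can pass, since the PPT-squared conjecture is false \cite{OpenAI26}. Correia and Faisal even constructed, for each length, a PPT chain that preserves entanglement, with links that depend on the length and grow in dimension \cite{CF26}. In the other direction, the powers of a fixed PPT channel eventually break entanglement, but the known general bounds on the number of steps grow with the dimension (see \cite{KMP18,RJP18} and the review in \cite{CF26}). Known decay laws for noisy chains likewise have constants that depend on the link \cite{MPS26,HGNW26}. A repeater may act on arbitrarily many copies of a link at once, so a bound on its rate has to be uniform in the dimension. Two questions thus remain. Can one fixed PPT state be repeated over every distance? If so, can this be done efficiently?

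In this work we show that the answers are yes and no, respectively. We prove a two-link version of \eqref{eq:question} for the squashed entanglement, with the logarithmic negativity and with constants that do not depend on the dimension. It implies that the rate of every PPT chain decays at least exponentially. We then give a repeater protocol that works at every distance for the Tiles state \cite{BDMSST99} and for all other two-qutrit states built from unextendible product bases.

\section*{Results}

{\it The Entanglement Repeater Rate}

\medskip
We consider Alice and Bob at the ends of a chain of $L$ independent links, with a station between any two neighbouring links. All parties may use local operations and classical communication (LOCC) in all directions. At the end the stations are discarded, and Alice and Bob hold a state $\tau$. We measure its entanglement by the squashed entanglement $\Esq$ \cite{CW04}, which is additive and vanishes only on separable states \cite{BCY11}. The \emph{entanglement repeater rate} of a state $\rho$ is
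\begin{equation}\label{eq:rate}
R_L(\rho)=\sup_{n}\ \sup_{\tau}\ \frac1n\,\Esq(\tau),
\end{equation}
where $\tau$ runs over the outputs of protocols that use $n$ copies of $\rho$ on each link. It is positive exactly when some protocol entangles Alice and Bob. Distillation and swapping give $R_L(\rho)\ge\ED(\rho)$ for all $L$. Formal definitions are in Supplementary Note 1.

\bigskip
{\it Two PPT Links Halve the Squashed Entanglement}

\medskip
Our first result concerns a chain of three links $\rho_1,\rho_2,\rho_3$. For all finite-dimensional states and all LOCC protocols,
\begin{equation}\label{eq:main}
\Esq(\tau)\le\frac12\Esq(\rho_1)+\frac12\EN(\rho_2)+\EN(\rho_3).
\end{equation}
If $\rho_2$ and $\rho_3$ are PPT, the last two terms vanish, however large these states are.

The reason is a new entropy inequality. Weak monotonicity says that $H(A|E)+H(A|E')\ge0$ for disjoint systems $E$ and $E'$. A classical system $B$ may be added to both conditions, because it can be copied. For the output of one PPT channel this fails, and the failure underlies the superactivation of quantum capacity \cite{SY08}. We show that when $B$ is the output of \emph{two} PPT channels in series,
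\begin{equation}\label{eq:shared}
H(A|BE)+H(A|BE')\ge0 ,
\end{equation}
although $B$ may still be entangled with $AEE'$. To prove this, we pull a test on $ABE$ and a test on $ABE'$ back to the point between the two channels and multiply them there. A partial transposition reverses the order of the product, which replaces the commutativity that two copies of $B$ would provide. The first channel being PPT controls the transposed state, and the second being PPT controls the transposed tests (see Supplementary Note 2).

Now let $E$ be any squashing system for the state of $A$ and the channel input $C$, and let $E'$ purify $ACE$. Then \eqref{eq:shared} is equivalent to $I(A:B|E)+I(A:B|E')\le I(A:C|E)$. One of the two terms on the left is therefore at most half of the right hand side. Supplementary Note 3 extends this argument to all LOCC protocols.

\bigskip
{\it Bounding the Entanglement Repeater Rate}

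\medskip
The argument can be iterated along the chain. For every state $\rho$ it gives
\begin{equation}\label{eq:decay}
R_L(\rho)\le 2^{-\lfloor (L-1)/2\rfloor}\,\Esq(\rho)+3\,\EN(\rho).
\end{equation}
For a PPT state the rate thus decays at least exponentially, with a universal exponent. To deliver a given entangled state $\sigma$ over $2m+1$ PPT links, one needs at least $2^m\Esq(\sigma)/\Esq(\rho)$ copies per link. It also follows that no protocol on two links can reproduce an entangled PPT link state between the ends, even with many copies and with post-selection. The nested purification on which ordinary repeaters rest \cite{BDCZ98} is therefore unavailable.

\bigskip
{\it Some Bound Entangled States Can Be Repeated over Every Distance}

\medskip
Let $\ket{\alpha_i}\ket{\beta_i}$, $i=0,\dots,4$, be an unextendible product basis (UPB) of two qutrits. These are five orthonormal product vectors such that no product vector is orthogonal to all of them. The state
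\begin{equation}\label{eq:upb}
\rho_{\mathrm{UPB}}=\frac14\Big(\1-\sum_{i=0}^4\proj{\alpha_i}\ot\proj{\beta_i}\Big)
\end{equation}
is PPT and entangled \cite{BDMSST99}. Swapping single copies of it always gives a separable state, because the PPT-squared conjecture is true for qutrits \cite{CMW19,CYT19}. Our second result is that, nevertheless,
\begin{equation}\label{eq:positive}
0<R_L(\rho_{\mathrm{UPB}})\le 2^{-\lfloor (L-1)/2\rfloor}\log 3\qquad\text{for every } L .
\end{equation}
In the protocol, each station makes one two-outcome measurement on many copies and announces the result.

The idea is to read a link as a noisy classical channel whose transition probabilities have been replaced by amplitudes. For $\rho_{\mathrm{UPB}}$, this channel takes one of three symbols and outputs one of the other two. It is more coherent than any separable state with the same property could be, and a threshold code makes the coherence nearly perfect. By zero-error list decoding \cite{Elias88}, many uses of the channel then transmit any message up to a list of two candidates. Each station sends its list on as a new message, so Bob receives at most $2^L$ candidates. If Alice starts with $2^L+1$ messages, Bob can still exclude one of them coherently, and this certifies entanglement. The proof is in Supplementary Note 4.

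\section*{Discussion}

For PPT states, the two results decide the speculation of \cite{BCHW15} on transitive entanglement. Read as a statement about what survives a chain, it is false at every distance, already for one fixed state of two qutrits. Read as a statement about the long-distance rate of squashed entanglement, it is true, and the rate approaches $\ED=0$ at least exponentially fast. Inequality \eqref{eq:main} also says what remains of the PPT-squared conjecture. Two PPT channels need not remove all entanglement, but they always remove at least half of the squashed entanglement.

Several questions stay open. Our inequality uses two links where \eqref{eq:question} uses one, and we do not know whether a single PPT link contracts $\Esq$ by a universal factor. The constants in front of $\EN$ are probably not optimal. Replacing $\EN$ by $\ED$ would extend the decay law to the bound entangled states that are not PPT, which are now known to exist \cite{Faisal26}.

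The protocol behind \eqref{eq:positive} relies on heavy post-selection, and we prove only that its rate is positive. The best rate of a PPT chain may well decay faster than exponentially. The protocol also uses exact product vectors in the kernel of the link state. For each fixed $L$ it tolerates a small amount of noise, since the entangled states form an open set. We do not know whether a single PPT state of full rank can be repeated over every distance.

\newpage
\section*{Supplementary Note 1}
\subsection*{Definitions}

All Hilbert spaces are finite-dimensional and logarithms are binary. We write $\|\cdot\|$ for the norm of a vector and for the operator norm, and $\|\cdot\|_1$ for the trace norm. A \emph{test} is an operator $0\le\Pi\le\1$. The adjoint of a map $\Lambda$ is $\Lambda^*$. The partial transpose is $\Gamma$, with a subscript when the transposed system needs to be named. Identity operators and identity maps on the remaining systems are often omitted.

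The squashed entanglement is
\begin{equation}
\Esq(\rho_{AB})=\frac12\inf_{\rho_{ABE}}I(A:B|E),
\end{equation}
where the infimum runs over all extensions of $\rho_{AB}$. It is convex, additive on tensor products, at most the logarithm of either local dimension, and it does not increase on average under LOCC \cite{CW04}. It is asymptotically continuous \cite{AF04} and strictly positive on every entangled state \cite{BCY11}.

The logarithmic negativity is $\EN(\rho)=\log\|\rho^\Gamma\|_1$ \cite{VW02}. It is additive on tensor products and vanishes exactly on PPT states. For a channel $\Lambda$ and an input state $\mu$ with purification $\phi$, we set
\begin{equation}
\EN(\mu,\Lambda)=\EN\big((\id\ot\Lambda)(\phi)\big).
\end{equation}
This quantity does not depend on the purification and is again additive. A channel is PPT if $(\id\ot\Lambda)(\phi)$ is PPT for all states $\phi$.

A \emph{chain} of length $L$ has parties $0,1,\dots,L$, where party $0$ is Alice and party $L$ is Bob. Its initial state is $\rho_1\ot\dots\ot\rho_L$. The link $\rho_j$ is a state on $X_jY_j$, with $X_j$ held by party $j-1$ and $Y_j$ by party $j$. A \emph{protocol} has finitely many rounds. In each round one party applies a local instrument with finitely many outcomes, which may depend on all earlier outcomes, and broadcasts the result. The output $\tau$ is the final state of Alice and Bob. By continuity, our upper bounds also hold for limits of such outputs. The rate $R_L(\rho)$ is given by \eqref{eq:rate} with $\rho_j=\rho^{\ot n}$ for all $j$.

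Suppose that a protocol on $n$ copies per link produces a state $\sigma$ with probability $p$, and that Alice and Bob record whether it has done so. They can read this record locally, so monotonicity on average gives
\begin{equation}\label{eq:herald}
R_L(\rho)\ge\frac{p}{n}\,\Esq(\sigma).
\end{equation}

\section*{Supplementary Note 2}
\subsection*{Weak Monotonicity with a Shared System}

In this note we prove \eqref{eq:shared}, together with an error term for channels that are not PPT. Transposing the systems of the middle station is the basic device of \cite{BCHW15}, and moving an operator from the ends to the middle is central to the zero-key argument of \cite{OpenAI26}. Our first lemma is a variant of the Cauchy--Schwarz estimate behind the operator form of weak monotonicity \cite{LKH23}. The use of an operator product in place of two copies of a system is akin to virtual broadcasting \cite{PFBC24}.

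For an operator $Z$ on $A$ and further systems, we write $Z_{ac}=\bra{a}Z\ket{c}$ for its blocks in a fixed orthonormal basis of $A$.

\begin{lemma}\label{lem:reorder}
Let $Z$ act on $AME$ and $Z'$ on $AME'$, and put $W=Z^{\Gamma_M}$ and $W'=(Z')^{\Gamma_M}$. Then
\begin{equation}
\big\|(Z'Z)^{\Gamma_M}\big\|^2\le\Big\|\sum_{a,c}W_{ac}W_{ac}^\dagger\Big\|\ \Big\|\sum_{a,b}(W'_{ba})^\dagger W'_{ba}\Big\| .
\end{equation}
\end{lemma}

\begin{proof}
The operators $Z'_{ba}$ and $Z_{ac}$ overlap only on $M$. Hence $(Z'_{ba}Z_{ac})^{\Gamma_M}=W_{ac}W'_{ba}$, as one checks on product operators and extends by linearity. For unit vectors $\xi=\sum_b\ket{b}\ot\xi_b$ and $\eta=\sum_c\ket{c}\ot\eta_c$ we obtain
\begin{align}
\big|\bra{\xi}(Z'Z)^{\Gamma_M}\ket{\eta}\big|^2
&=\Big|\sum_{a,b,c}\big\langle W_{ac}^\dagger\xi_b\,\big|\,W'_{ba}\eta_c\big\rangle\Big|^2\\
&\le\Big(\sum_{b}\sum_{a,c}\|W_{ac}^\dagger\xi_b\|^2\Big)\Big(\sum_{c}\sum_{a,b}\|W'_{ba}\eta_c\|^2\Big).
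\end{align}
The claim follows from $\sum_b\|\xi_b\|^2=\sum_c\|\eta_c\|^2=1$.
\end{proof}

If $\Lambda$ is a PPT channel, then $Y\mapsto\Lambda^*(Y)^T$ is unital and completely positive. The next lemma is a substitute for this fact that applies to every channel.

\begin{lemma}\label{lem:cutoff}
Let $\Lambda$ be a channel from $M$ to $B$ and let $\mu$ be a state of full rank on $M$. Take transposes on $M$ in an eigenbasis of $\mu$. For every $\epsilon>0$ there are a projector $P$ on $M$, an operator $V$, and a unitary $\Sigma$ on an auxiliary space such that
\begin{equation}
\Tr\mu P\ge1-\epsilon,\qquad \|V\|^2\le\frac{2^{\EN(\mu,\Lambda)}}{\epsilon},\qquad
\big(P\Lambda^*(Y)P\big)^T=V(\Sigma\ot Y)V^\dagger
\end{equation}
for all operators $Y$ on $B$.
\end{lemma}

\begin{proof}
Let $\chi=\sum_{i,j}\sqrt{\mu_i\mu_j}\,\ket{i}\!\bra{j}\ot\Lambda(\ket{i}\!\bra{j})$, where the $\mu_i$ are the eigenvalues of $\mu$. Then $\|\chi^{\Gamma_B}\|_1=2^{\EN(\mu,\Lambda)}$ and
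\begin{equation}
\sqrt\mu\,\Lambda^*(Y)^T\sqrt\mu=\Tr_B\big[\chi(\1\ot Y)\big]=\Tr_B\big[\chi^{\Gamma_B}(\1\ot Y^T)\big].
\end{equation}
Write $\chi^{\Gamma_B}=\sum_k\varsigma_k\proj{s_k}$ with signs $\varsigma_k=\pm1$ and $\sum_k\|s_k\|^2=\|\chi^{\Gamma_B}\|_1$. Let $S_k$ be the matrix of coefficients of $s_k$, viewed as an operator from $B$ to $M$. Then $\Tr_B[\proj{s_k}(\1\ot Y^T)]=S_kYS_k^\dagger$. With $U_k=\mu^{-1/2}S_k$ we get
\begin{equation}
\Lambda^*(Y)^T=\sum_k\varsigma_k\,U_kYU_k^\dagger .
\end{equation}
The operator $\Omega=\sum_kU_kU_k^\dagger$ satisfies $\Tr\mu\Omega=2^{\EN(\mu,\Lambda)}$. Let $Q$ be its spectral projector for the eigenvalues that are at most $\lambda=2^{\EN(\mu,\Lambda)}/\epsilon$. Markov's inequality gives $\Tr\mu Q\ge1-\epsilon$.

Now take $P=Q^T$, the row $V=(QU_1,QU_2,\dots)$, and $\Sigma=\operatorname{diag}(\varsigma_k)$. These satisfy the required identity. We have $VV^\dagger=Q\Omega Q\le\lambda\1$, and $\Tr\mu P=\Tr\mu Q$ because $\mu^T=\mu$.
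\end{proof}

Combining the two lemmas gives a one-shot form of the inequality.

\begin{lemma}\label{lem:oneshot}
Let $\omega$ be a state on $AEE'M$, let $\Lambda$ be a channel from $M$ to $B$, and let $\tau=\Lambda(\omega)$. Let $\Pi$ be a test on $ABE$ and $\Pi'$ a test on $ABE'$, each of which accepts $\tau$ with probability at least $0.99$. Then
\begin{equation}
\|\Tr_A\Pi\|\ \|\Tr_A\Pi'\|\ \ge\ \frac{1}{4\cdot10^{8}}\ \|\omega^{\Gamma_M}\|_1^{-2}\ 2^{-4\EN(\omega_M,\Lambda)} .
\end{equation}
\end{lemma}

\begin{proof}
Restrict $M$ to the support of $\omega_M$. Apply Lemma \ref{lem:cutoff} with $\mu=\omega_M$ and $\epsilon=0.01$, so that $\|V\|^2\le\lambda:=100\cdot2^{\EN(\omega_M,\Lambda)}$. Put
\begin{equation}
Z=P\Lambda^*(\Pi)P,\qquad Z'=P\Lambda^*(\Pi')P .
\end{equation}
We bound $|\Tr\omega Z'Z|$ from below and from above.

Let $\psi$ purify $\omega$. Each of $P$, $\Lambda^*(\Pi)$ and $\Lambda^*(\Pi')$ is a test $T$ with $\bra\psi T\ket\psi\ge0.99$. Since $(\1-T)^2\le\1-T$, we have $\|T\psi-\psi\|\le0.1$. The operator $Z'Z=P\Lambda^*(\Pi')P\Lambda^*(\Pi)P$ is a product of five such contractions. Therefore $\|Z'Z\psi-\psi\|\le1/2$, and
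\begin{equation}\label{eq:lower}
\frac12\le|\Tr\omega Z'Z|=\big|\Tr\omega^{\Gamma_M}(Z'Z)^{\Gamma_M}\big|\le\|\omega^{\Gamma_M}\|_1\,\big\|(Z'Z)^{\Gamma_M}\big\| .
\end{equation}

By Lemma \ref{lem:cutoff}, the blocks of $W=Z^{\Gamma_M}$ are $W_{ac}=V(\Sigma\ot\Pi_{ac})V^\dagger$. We have $V^\dagger V\le\lambda\1$ and $\sum_{a,c}\Pi_{ac}\Pi_{ac}^\dagger=\Tr_A\Pi^2\le\Tr_A\Pi$. Hence
\begin{equation}
\sum_{a,c}W_{ac}W_{ac}^\dagger\le\lambda\,V(\1\ot\Tr_A\Pi)V^\dagger\le\lambda^2\|\Tr_A\Pi\|\,\1 .
\end{equation}
In the same way, $\sum_{a,b}(W'_{ba})^\dagger W'_{ba}\le\lambda^2\|\Tr_A\Pi'\|\,\1$. Squaring \eqref{eq:lower} and applying Lemma \ref{lem:reorder} gives $1/4\le\|\omega^{\Gamma_M}\|_1^2\,\lambda^4\,\|\Tr_A\Pi\|\,\|\Tr_A\Pi'\|$, which is the claim.
\end{proof}

The numerical constant disappears when we pass to many copies.

\begin{theorem}\label{thm:shared}
Let $\omega$ be a state on $AEE'M$, let $\Lambda$ be a channel from $M$ to $B$, and let $\tau=\Lambda(\omega)$. Then
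\begin{equation}
H(A|BE)_\tau+H(A|BE')_\tau\ \ge\ -2\log\|\omega^{\Gamma_M}\|_1-4\,\EN(\omega_M,\Lambda).
\end{equation}
In particular, \eqref{eq:shared} holds if $\omega$ is PPT across $AEE':M$ and $\Lambda$ is a PPT channel.
\end{theorem}

\begin{proof}
Fix $\delta>0$ and abbreviate $D=BE$. Let $P_{AD}$ project onto the eigenvalues of $\tau_{AD}^{\ot n}$ that are at least $2^{-n(H(AD)+\delta)}$. Let $P_D$ project onto the eigenvalues of $\tau_D^{\ot n}$ that are at most $2^{-n(H(D)-\delta)}$. By the law of large numbers, both projectors accept $\tau^{\ot n}$ with probability tending to one. So does the test $\Pi=P_DP_{AD}P_D$, because $P_{AD}P_D$ moves a purification of $\tau^{\ot n}$ by a vanishing amount. From $P_{AD}\le2^{n(H(AD)+\delta)}\tau_{AD}^{\ot n}$ we get
\begin{equation}
\Tr_{A^n}\Pi\le2^{n(H(AD)+\delta)}P_D\,\tau_D^{\ot n}P_D\le2^{n(H(A|BE)+2\delta)}\,\1 .
\end{equation}
Define $\Pi'$ likewise with $D=BE'$. For large $n$, Lemma \ref{lem:oneshot} applies to $\omega^{\ot n}$ and $\Lambda^{\ot n}$. By additivity of the negativities it gives
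\begin{equation}
H(A|BE)+H(A|BE')+4\delta\ \ge\ -2\log\|\omega^{\Gamma_M}\|_1-4\EN(\omega_M,\Lambda)-\frac{\log(4\cdot10^8)}{n}.
\end{equation}
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection*{Example: No Superactivation after Two PPT Channels}

A PPT channel and the 50\% erasure channel can together have positive quantum capacity \cite{SY08}. This is impossible for a composition of two PPT channels.

\begin{corollary}
Let $\Lambda_1$ and $\Lambda_2$ be PPT channels and let $\mathcal A$ be an antidegradable channel. Then $(\Lambda_2\circ\Lambda_1)\ot\mathcal A$ has zero unassisted quantum capacity.
\end{corollary}

\begin{proof}
By antidegradability, there is a channel with two outputs $E$ and $E'$ whose marginals both equal $\mathcal A$. Apply it, together with $\Lambda_1$, to any input with reference system $A$. The result is PPT across $AEE':M$, where $M$ is the output of $\Lambda_1$. Theorem \ref{thm:shared} with $\Lambda=\Lambda_2$ gives $2H(A|BE)\ge0$, so the coherent information is never positive. The hypotheses are preserved under tensor powers, and the quantum capacity is the regularised coherent information.
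\end{proof}

\section*{Supplementary Note 3}
\subsection*{Squashed Entanglement Bound for Channels}

We first treat the case in which one half of a state is sent through two channels.

\begin{proposition}\label{prop:channels}
Let $\sigma$ be a state on $AC$, and let $\Lambda_1$ from $C$ to $M$ and $\Lambda_2$ from $M$ to $B$ be channels. Then $\tau_{AB}=\Lambda_2\Lambda_1(\sigma)$ satisfies
\begin{equation}
\Esq(\tau)\le\frac12\Esq(\sigma)+\frac12\EN(\sigma_C,\Lambda_1)+\EN\big(\Lambda_1(\sigma_C),\Lambda_2\big).
\end{equation}
\end{proposition}

\begin{proof}
Call the two negativities $N_1$ and $N_2$. Take any extension $\sigma_{ACE}$ and purify it by $E'$. For the pure state on $ACEE'$,
\begin{equation}
I(A:C|E)=H(A|E)-H(A|CE)=H(A|E)+H(A|E').
\end{equation}
Let $\omega$ be the state on $AEE'M$ after $\Lambda_1$. Since $AEE'$ purifies $C$, we have $\log\|\omega^{\Gamma_M}\|_1=N_1$. After $\Lambda_2$, both $E$ and $E'$ extend $\tau_{AB}$, and the state on $AEE'$ is unchanged. Theorem \ref{thm:shared} now gives
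\begin{align}
4\Esq(\tau)&\le I(A:B|E)+I(A:B|E')\\
&=H(A|E)+H(A|E')-H(A|BE)-H(A|BE')\\
&\le I(A:C|E)+2N_1+4N_2 .
\end{align}
The numbers $N_1$ and $N_2$ do not depend on the extension, so we may take the infimum over it.
\end{proof}

\subsection*{Squashed Entanglement Bound for Repeater Chains}

A general protocol does not proceed from left to right, and its branches do not preserve the trace. The next lemma shows that each branch can still be written as a sequence of channels, without increasing the entanglement of any link on average.

\begin{lemma}\label{lem:branches}
The output of any protocol on the links $\rho_1,\dots,\rho_L$ is a mixture $\tau=\sum_tp_t\tau^t$ with the following properties. For each $t$ there are a bipartite state $\sigma_1^t$ and channels $\Lambda_2^t,\dots,\Lambda_L^t$ such that, with $\sigma_j^t=(\id\ot\Lambda_j^t)(\sigma^t_{j-1})$, the state $\sigma_L^t$ equals $\tau^t$ up to a local isometry. If $\mu_j^t$ is the marginal of $\sigma_j^t$ on the second system, then
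\begin{align}
\sum_tp_t\,\Esq(\sigma_1^t)&\le\Esq(\rho_1),\label{eq:avgsq}\\
\sum_tp_t\,\EN(\mu^t_{j-1},\Lambda_j^t)&\le\EN(\rho_j)\qquad(2\le j\le L).\label{eq:avgN}
\end{align}
\end{lemma}

\begin{proof}
Refine the protocol so that every outcome has a single Kraus operator, and let every station finish by measuring all its systems in an orthonormal basis. This does not change $\tau$. A complete transcript $t$ then corresponds to an operator
\begin{equation}
K_A\ot\bra{c_1}\ot\dots\ot\bra{c_{L-1}}\ot K_B ,
\end{equation}
where $K_A$ acts on $X_1$, $K_B$ acts on $Y_L$, and $c_j$ is a vector in $Y_j\ot X_{j+1}$. Let $p_t$ be the probability of $t$ and $\tau^t$ the conditional output. We drop the index $t$ where no confusion can arise.

\emph{The channels.} For $2\le j\le L$, define a completely positive map from $Y_{j-1}$ to $Y_j$ by $\Phi_j(\xi)=\bra{c_{j-1}}\,\xi\ot\rho_j\,\ket{c_{j-1}}$. Then
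\begin{equation}
p_t\tau^t=(K_A\ot K_B)\,\big(\Phi_L\cdots\Phi_2(\rho_1)\big)\,(K_A\ot K_B)^\dagger .
\end{equation}
Put $Q_L=K_B^\dagger K_B$ and $Q_{j-1}=\Phi_j^*(Q_j)$. With inverses taken on the support,
\begin{equation}
\Lambda_j(\xi)=Q_j^{1/2}\,\Phi_j\big(Q_{j-1}^{-1/2}\xi Q_{j-1}^{-1/2}\big)\,Q_j^{1/2}
\end{equation}
is a channel from the support of $Q_{j-1}$ to the support of $Q_j$. It satisfies
\begin{equation}\label{eq:intertwine}
\Lambda_j\big(Q_{j-1}^{1/2}\xi Q_{j-1}^{1/2}\big)=Q_j^{1/2}\Phi_j(\xi)Q_j^{1/2},
\end{equation}
because the Kraus operators of the map on the right vanish on the kernel of $Q_{j-1}$. For $p_t>0$ let
\begin{equation}
\sigma_1=\frac1{p_t}\,(K_A\ot Q_1^{1/2})\,\rho_1\,(K_A\ot Q_1^{1/2})^\dagger .
\end{equation}
By \eqref{eq:intertwine} and the polar decomposition of $K_B$, the state $\sigma_L$ equals $\tau^t$ up to an isometry on Bob's side.

\emph{Proof of \eqref{eq:avgsq}.} Regard all parties other than Alice as one party, who holds $Y_1$ and prepares the other links locally. For a partial transcript $s$, let $K_s$ be the product of Alice's Kraus operators so far. Let $J_s$ be the same product for the other party, and put
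\begin{equation}
F_s=\Tr_{X_2Y_2\cdots X_LY_L}\big[J_s^\dagger J_s\,(\1_{Y_1}\ot\rho_2\ot\dots\ot\rho_L)\big].
\end{equation}
Then $F_s=\1$ for the empty transcript and $F_s=Q_1$ for a complete one. In a round of Alice, $F_s$ does not change. In any other round, with outcomes $x$, we have $\sum_xF_{sx}=F_s$. The operators $F_{sx}^{1/2}F_s^{-1/2}$ therefore form an instrument on the support of $F_s$, and they take $F_s^{1/2}$ to $F_{sx}^{1/2}$. Together with Alice's original instruments, they define a bipartite LOCC protocol whose Kraus operator after $s$ is $K_s\ot F_s^{1/2}$. This protocol turns $\rho_1$ into the ensemble $\{p_t,\sigma_1^t\}$, and \eqref{eq:avgsq} follows from monotonicity on average.

\emph{Proof of \eqref{eq:avgN}.} Put $\nu_1=\Tr_{X_1}[(K_A^\dagger K_A\ot\1)\rho_1]$ and $\nu_j=\Phi_j(\nu_{j-1})$. By \eqref{eq:intertwine}, $\mu_j=Q_j^{1/2}\nu_jQ_j^{1/2}/p_t$. Let $\ket{\nu_{j-1}}\in R\ot Y_{j-1}$ be a vector with marginal $\nu_{j-1}$, and let $D_j=\braket{c_{j-1}}{\nu_{j-1}}$, which is an operator from $X_j$ to $R$. The vector $Q_{j-1}^{1/2}\ket{\nu_{j-1}}/\sqrt{p_t}$ purifies $\mu_{j-1}$. By \eqref{eq:intertwine}, the channel $\Lambda_j$ maps it to
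\begin{equation}
\chi_j=\frac1{p_t}\,(D_j\ot Q_j^{1/2})\,\rho_j\,(D_j\ot Q_j^{1/2})^\dagger .
\end{equation}
The operators $D_j$ and $Q_j$ are defined for every transcript and do not depend on $\rho_j$. If $\rho_j$ is replaced by an arbitrary state $\xi$, the probability of $t$ becomes $\Tr[(D_j^\dagger D_j\ot Q_j)\xi]$. Hence $\sum_tD_j^\dagger D_j\ot Q_j=\1$, and by partial transposition also $\sum_tD_j^\dagger D_j\ot Q_j^T=\1$. As in \cite{VW02,Plenio05}, we conclude that
\begin{equation}
\sum_tp_t\|\chi_j^\Gamma\|_1\le\sum_t\Tr\big[(D_j^\dagger D_j\ot Q_j^T)\,|\rho_j^\Gamma|\big]=\|\rho_j^\Gamma\|_1 .
\end{equation}
Since $\EN(\mu_{j-1},\Lambda_j)=\log\|\chi_j^\Gamma\|_1$, concavity of the logarithm gives \eqref{eq:avgN}.
\end{proof}

We can now state the bound for a whole chain. The case $m=1$ is \eqref{eq:main}.

\begin{theorem}\label{thm:chain}
For all states $\rho_1,\dots,\rho_{2m+1}$ and every protocol on the chain with these links, the output satisfies
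\begin{equation}
\Esq(\tau)\le2^{-m}\Esq(\rho_1)+\sum_{j=1}^m2^{\,j-m}\Big(\frac12\EN(\rho_{2j})+\EN(\rho_{2j+1})\Big).
\end{equation}
\end{theorem}

\begin{proof}
In each branch of Lemma \ref{lem:branches}, Proposition \ref{prop:channels} gives
\begin{equation}
\Esq(\sigma_{2j+1})\le\frac12\Esq(\sigma_{2j-1})+\frac12\EN(\mu_{2j-1},\Lambda_{2j})+\EN(\mu_{2j},\Lambda_{2j+1})
\end{equation}
for $j=1,\dots,m$. Iterate this inequality and average over $t$. Then use the convexity of $\Esq$ on the left, and \eqref{eq:avgsq} and \eqref{eq:avgN} on the right.
\end{proof}

\begin{corollary}\label{cor:rate}
For every state $\rho$ and every $L\ge1$, with $m=\lfloor(L-1)/2\rfloor$,
\begin{equation}
R_L(\rho)\le2^{-m}\Esq(\rho)+3(1-2^{-m})\EN(\rho).
\end{equation}
\end{corollary}

\begin{proof}
If $L$ is even, merge the last station with Bob. This turns any protocol into one on $L-1$ links. For odd length, apply Theorem \ref{thm:chain} to $\rho_j=\rho^{\ot n}$ and use the additivity of $\Esq$ and $\EN$.
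\end{proof}

\begin{corollary}
Let $\rho$ be PPT and entangled. No protocol on two links, each made of finitely many copies of $\rho$, produces $\rho$ between Alice and Bob with positive heralded probability.
\end{corollary}

\begin{proof}
Suppose that $n$ copies per link give success probability $p>0$, and fix $0<c<p/n$. Nest the protocol $j$ times on a chain of $2^j$ links with $n'$ copies each. By the law of large numbers, this yields at least $c^jn'$ copies of $\rho$ between the ends, with a probability that tends to one as $n'\to\infty$. By \eqref{eq:herald} and Corollary \ref{cor:rate},
\begin{equation}
c^j\Esq(\rho)\le R_{2^j}(\rho)\le2^{\,1-2^{j-1}}\Esq(\rho).
\end{equation}
Since $\Esq(\rho)>0$, this fails for large $j$.
\end{proof}

\subsection*{Example: A Private Bit That Is Almost PPT}

The private bit $\gamma_d$ whose twisting is the swap of two $d$-dimensional shield systems holds one bit of key and has $\|\gamma_d^\Gamma\|_1=1+1/d$ \cite{HHHO05,BCHW15}. Its marginals are maximally mixed and its entropy is $2\log d$. Its mutual information is therefore $2$, so that $\Esq(\gamma_d)\le1$. Corollary \ref{cor:rate} gives
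\begin{equation}
R_L(\gamma_d)\le2^{-\lfloor(L-1)/2\rfloor}+3\log\Big(1+\frac1d\Big).
\end{equation}
For large $d$ and $L$, such a chain delivers almost no squashed entanglement per copy, even with collective operations.

\section*{Supplementary Note 4}

In this note we describe a class of entangled states that is closed under swapping many copies. We then show that it contains the states \eqref{eq:upb}.

\subsection*{Exclusion States}

Let $k\ge1$ and $q=k+1$, and write $[q]=\{1,\dots,q\}$. We call a bipartite state $\rho$ an \emph{exclusion state of order $k$} if there are vectors $\alpha_1,\dots,\alpha_q$ of the first system and $\beta_1,\dots,\beta_q$ of the second, not necessarily normalised, with the following two properties.
\begin{enumerate}
\item[(E1)] $\rho\,\ket{\alpha_a}\ket{\beta_a}=0$ for all $a\in[q]$.
\item[(E2)] With $\beta=\sum_a\beta_a$, the matrix $G_{ab}=\bra{\alpha_a}\bra{\beta}\,\rho\,\ket{\alpha_b}\ket{\beta}$ has unit diagonal, and $\|G\|>k$.
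\end{enumerate}
The definition is not affected by the normalisation of $\rho$ or by invertible local operators. One may think of the vector $\sqrt\rho\,\ket{\alpha_a}\ket{\beta_b}$ as the amplitude for the input symbol $a$ to produce the output symbol $b$. Then (E1) says that the output differs from the input, and (E2) says that the total amplitude depends only weakly on the input.

Product vectors in the kernel also underlie the entanglement tests of \cite{OpenAI26,CF26}. The test of Correia and Faisal \cite{CF26}, which they combine with tensor powers and a new PPT map at each step, is the closest precursor of ours. The eigenvalue bound in the next proof is known from the study of antidistinguishability \cite{JRS25}.

\begin{lemma}\label{lem:entangled}
Every exclusion state is entangled.
\end{lemma}

\begin{proof}
Suppose that $\rho=\sum_i\proj{x_i}\ot\proj{y_i}$. Then $G=\sum_i|\braket{y_i}{\beta}|^2\,\xi_i\xi_i^\dagger$, where the column vector $\xi_i$ has the entries $\braket{\alpha_a}{x_i}$. If $\braket{y_i}{\beta}\ne0$, then $\braket{y_i}{\beta_a}\ne0$ for some $a$, and (E1) forces $\braket{\alpha_a}{x_i}=0$. So every $\xi_i$ that contributes has at most $k$ nonzero entries. By the Cauchy--Schwarz inequality, $\xi_i\xi_i^\dagger$ is then at most $k$ times its own diagonal part. Summing over $i$ gives $G\le k\1$, contrary to (E2).
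\end{proof}

The first step of the protocol improves (E2) while keeping (E1) exact. We abbreviate
\begin{equation}
\Psi_n(x,y)=\sqrt{\rho^{\ot n}}\,\ket{x}\ket{y}.
\end{equation}
This map is bilinear, and it factorises on tensor products of vectors of different copies.

\begin{lemma}\label{lem:amplify}
Let $\rho$ be an exclusion state of order $k$, let $q=k+1$, and let $\epsilon>0$. For all large $n$ there are vectors $\hat\alpha_a,\hat\beta_a$ of $n$ copies, $a\in[q]$, and a unit vector $\hat v$ such that, with $\hat w_a=\sum_b\Psi_n(\hat\alpha_a,\hat\beta_b)$,
\begin{equation}
\Psi_n(\hat\alpha_a,\hat\beta_a)=0,\qquad\|\hat w_a\|\le1,\qquad\|\hat w_a-\hat v\|\le\epsilon\qquad\text{for all }a .
\end{equation}
\end{lemma}

\begin{proof}
The unit vectors $w_a=\Psi_1(\alpha_a,\beta)$ have Gram matrix $G$. Their span therefore contains a unit vector $v$ with $\sum_a|\braket{w_a}{v}|^2=\|G\|>q-1$. Write $v=z_aw_a+r_a$ with $r_a\perp w_a$, and put $e_a=\|r_a\|^2$. Then $\sum_ae_a<1$, so we can choose numbers $t_a>e_a$ with $\sum_at_a=1$. Since $r_a$ lies in the span of the $w_b$, it equals $\Psi_1(\gamma_a,\beta)$ for some vector $\gamma_a$.

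Every string $\mathbf b\in[q]^n$ contains some symbol $a$ at least $t_an$ times. Choose one such symbol and call it $f(\mathbf b)$. Define
\begin{equation}
\hat\alpha_a=\sum_{\substack{T\subseteq[n]\\ |T|<t_an}}\gamma_a^{\ot T}\ot(z_a\alpha_a)^{\ot[n]\setminus T},
\qquad
\hat\beta_a=\sum_{\mathbf b:\,f(\mathbf b)=a}\beta_{b_1}\ot\dots\ot\beta_{b_n},
\end{equation}
where the superscripts indicate the positions of the factors. If $|T|<t_an$ and $f(\mathbf b)=a$, then $b_i=a$ for some position $i\notin T$. By (E1), the factor at this position vanishes. Hence $\Psi_n(\hat\alpha_a,\hat\beta_a)=0$.

Since $\sum_b\hat\beta_b=\beta^{\ot n}$, we have
\begin{equation}
\hat w_a=\sum_{|T|<t_an}r_a^{\ot T}\ot(z_aw_a)^{\ot[n]\setminus T}.
\end{equation}
The same sum over all $T\subseteq[n]$ equals $\hat v:=v^{\ot n}$. Its terms are orthogonal, with squared norms $e_a^{|T|}(1-e_a)^{n-|T|}$. Thus $\|\hat w_a\|\le1$, and Hoeffding's inequality gives $\|\hat w_a-\hat v\|^2\le\exp(-2n(t_a-e_a)^2)$.
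\end{proof}

The second step enlarges the alphabet. It is the argument for zero-error list decoding \cite{Elias88}, applied to amplitudes.

\begin{lemma}\label{lem:list}
Let $\rho$ be an exclusion state of order $k$, let $\mathcal X$ be a finite set, and let $\epsilon>0$. For some $n$ there are a unit vector $v$, vectors $\alpha_x$ for $x\in\mathcal X$, and vectors $\beta_S$ for the subsets $S\subseteq\mathcal X$ with $|S|\le k$, such that
\begin{equation}
\Psi_n(\alpha_x,\beta_S)=0\quad\text{if }x\notin S,
\qquad
\Big\|\sum_S\Psi_n(\alpha_x,\beta_S)-v\Big\|\le\epsilon\quad\text{for all }x .
\end{equation}
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_s$ be all the functions from $\mathcal X$ to $[q]$, where $q=k+1$. Apply Lemma \ref{lem:amplify} with error $\epsilon/s$, and use $s$ blocks of the size that it provides. For $\mathbf b\in[q]^s$ let
\begin{equation}
S(\mathbf b)=\{x\in\mathcal X:\ h_i(x)\ne b_i\text{ for all }i\}.
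\end{equation}
If this set had $q$ or more elements, some $h_i$ would map it onto $[q]$, which its definition forbids. So $|S(\mathbf b)|\le k$. Put
\begin{equation}
\alpha_x=\bigotimes_{i=1}^s\hat\alpha_{h_i(x)},\qquad
\beta_S=\sum_{\mathbf b:\,S(\mathbf b)=S}\ \bigotimes_{i=1}^s\hat\beta_{b_i},\qquad
v=\hat v^{\ot s}.
\end{equation}
If $x\notin S(\mathbf b)$, then $h_i(x)=b_i$ for some $i$, and the factor of block $i$ vanishes. This proves the first claim. For the second, note that $\sum_S\Psi_n(\alpha_x,\beta_S)=\bigotimes_i\hat w_{h_i(x)}$. Each of these $s$ factors has norm at most one and is within $\epsilon/s$ of $\hat v$.
\end{proof}

We now come to the repeater step.

\begin{theorem}\label{thm:transitive}
Let Alice and a station share copies of an exclusion state $\rho$ of order $k$, and let the station and Bob share copies of an exclusion state $\rho'$ of order $k'$. In each link the first system is the one nearer to Alice. Then there is a measurement of the station on finitely many copies that, with positive probability, leaves Alice and Bob with an exclusion state of order $kk'$.
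\end{theorem}

\begin{proof}
Let $\mathcal X=[kk'+1]$ and $0<\epsilon<1/2$. Apply Lemma \ref{lem:list} to $\rho$, $\mathcal X$ and $\epsilon$. This gives $n$, $v$, $\alpha_x$ and $\beta_S$. Let $\mathcal X'$ be the set of subsets of $\mathcal X$ of size at most $k$, and let
\begin{equation}
\kappa=\max_x\sum_{S\in\mathcal X'}\|\Psi_n(\alpha_x,\beta_S)\|>0 .
\end{equation}
Apply Lemma \ref{lem:list} again, now to $\rho'$, $\mathcal X'$ and the error $\epsilon/\kappa$. This gives $n'$, $v'$, $\alpha'_S$ and $\beta'_{\mathcal S}$, where $\mathcal S$ runs over the families of at most $k'$ sets from $\mathcal X'$. The union of such a family has at most $kk'$ elements. We can therefore choose an element $g(\mathcal S)\in\mathcal X$ outside this union. Define
\begin{equation}
\ket{c}=\sum_{S\in\mathcal X'}\ket{\beta_S}\ket{\alpha'_S},
\qquad
\beta''_y=\sum_{\mathcal S:\,g(\mathcal S)=y}\beta'_{\mathcal S}\qquad(y\in\mathcal X).
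\end{equation}

The station tests whether its systems lie in the span of $\ket c$. If they do, Alice and Bob hold a state proportional to $\tau=\bra c\,\rho^{\ot n}\ot(\rho')^{\ot n'}\ket c$. Writing $\Psi'$ for the map associated with $\rho'$, the numbers $\bra{\alpha_x}\bra{\beta''_y}\,\tau\,\ket{\alpha_{\tilde x}}\ket{\beta''_{\tilde y}}$ form the Gram matrix of the vectors
\begin{equation}
\Xi(x,y)=\sum_{S}\ \sum_{\mathcal S:\,g(\mathcal S)=y}\Psi_n(\alpha_x,\beta_S)\ot\Psi'_{n'}(\alpha'_S,\beta'_{\mathcal S}).
\end{equation}
A term of this sum can be nonzero only if $x\in S$ and $S\in\mathcal S$, and then $g(\mathcal S)\ne x$. Hence $\Xi(x,x)=0$, which is (E1).

For (E2), put $w'_S=\sum_{\mathcal S}\Psi'_{n'}(\alpha'_S,\beta'_{\mathcal S})$. Then
\begin{equation}
\sum_y\Xi(x,y)-v\ot v'=\sum_S\Psi_n(\alpha_x,\beta_S)\ot(w'_S-v')+\Big(\sum_S\Psi_n(\alpha_x,\beta_S)-v\Big)\ot v' .
\end{equation}
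The right hand side has norm at most $2\epsilon<1$. In particular $\tau\ne0$, so the test succeeds with positive probability. Rescale each $\alpha_x$ so that $\sum_y\Xi(x,y)$ becomes a unit vector. All $kk'+1$ of these unit vectors are then within $4\epsilon$ of $v\ot v'$. As $\epsilon\to0$, their Gram matrix tends to the all-ones matrix, whose norm is $kk'+1$. So (E2) holds for small $\epsilon$.
\end{proof}

\begin{corollary}\label{cor:positive}
If $\rho$ is an exclusion state, then $R_L(\rho)>0$ for every $L$.
\end{corollary}

\begin{proof}
Let $k$ be the order of $\rho$. We claim that finitely many copies on each of $L$ links yield an exclusion state of order $k^L$ with positive probability. This is clear for $L=1$. If it holds for $L$, then any finite number of copies of the resulting state can also be obtained with positive probability. Theorem \ref{thm:transitive} joins these copies to the next link, which proves the claim for $L+1$. The final state is entangled by Lemma \ref{lem:entangled}, so its squashed entanglement is positive. Now apply \eqref{eq:herald}.
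\end{proof}

\subsection*{Example: Unextendible Product Bases of Two Qutrits}

It remains to find exclusion states that are PPT.

\begin{proposition}\label{prop:upb}
Every state of the form \eqref{eq:upb} is an exclusion state of order $2$.
\end{proposition}

\begin{proof}
We first recall the structure of such a basis \cite{DMSST03}. Any three of the unit vectors $\alpha_i$ are linearly independent. Otherwise a vector orthogonal to these three, tensored with a vector orthogonal to the remaining two $\beta_i$, would extend the basis. The same holds for the $\beta_i$. So each local vector is orthogonal to at most two others. Since every pair of basis vectors is orthogonal on at least one side, the two orthogonality graphs are complementary pentagons. After relabelling, with indices modulo $5$,
\begin{equation}
\alpha_i\perp\alpha_j\iff j=i\pm1,\qquad\beta_i\perp\beta_j\iff j=i\pm2 .
\end{equation}

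Expand $\beta_0=\sum_{a=1}^3\lambda_a\beta_a$. The three pairs $(\alpha_a,\lambda_a\beta_a)$ satisfy (E1), and their second components add up to $\beta_0$. Put $P=\1-\proj{\alpha_0}$ and $u_i=|\braket{\beta_0}{\beta_i}|^2$, and note that $0<u_1,u_4<1$. We have
\begin{equation}
W:=4\bra{\beta_0}\rho_{\mathrm{UPB}}\ket{\beta_0}=P-u_1\proj{\alpha_1}-u_4\proj{\alpha_4}.
\end{equation}
Since $W\alpha_0=0$, the positive semidefinite $3\times3$ matrix with entries $W_{ab}=\bra{\alpha_a}W\ket{\alpha_b}$, $a,b\in[3]$, is singular. Its off-diagonal entries are
\begin{equation}
W_{12}=-u_4\braket{\alpha_1}{\alpha_4}\braket{\alpha_4}{\alpha_2},\qquad
W_{23}=\bra{\alpha_2}P\ket{\alpha_3},\qquad
W_{31}=(1-u_1)\braket{\alpha_3}{\alpha_1}.
\end{equation}
The vectors $\alpha_1$ and $\alpha_4$ span the range of $P$, so we may write $P\alpha_3=x\alpha_1+y\alpha_4$. Taking inner products with $\alpha_3$, $\alpha_4$ and $\alpha_2$ gives, in turn,
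\begin{equation}
\|P\alpha_3\|^2=x\braket{\alpha_3}{\alpha_1},\qquad y=-x\braket{\alpha_4}{\alpha_1},\qquad W_{23}=y\braket{\alpha_2}{\alpha_4}.
\end{equation}
It follows that
\begin{equation}
W_{12}W_{23}W_{31}=u_4(1-u_1)\,\big|\braket{\alpha_1}{\alpha_4}\braket{\alpha_4}{\alpha_2}\big|^2\,\|P\alpha_3\|^2>0 .
\end{equation}

In particular, the diagonal entries $W_{aa}$ are positive. After rescaling $\alpha_1,\alpha_2,\alpha_3$ by positive numbers, the matrix $G$ of (E2) has unit diagonal. It is singular, and $G_{12}G_{23}G_{31}>0$. The matrices $G$ and $2\cdot\1-G$ differ only in the signs of their off-diagonal entries, so
\begin{equation}
\det(2\cdot\1-G)=\det G-4\operatorname{Re}(G_{12}G_{23}G_{31})<0 .
\end{equation}
Hence $\|G\|>2$, which is (E2).
\end{proof}

Every entangled PPT state of two qutrits that has rank four is, up to normalisation, related to a state \eqref{eq:upb} by invertible local operators \cite{CD11,Sk11}. Such operators preserve the class of exclusion states. Combining Proposition \ref{prop:upb} with Corollaries \ref{cor:positive} and \ref{cor:rate}, we arrive at the following statement, which contains \eqref{eq:positive}.

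\begin{theorem}
Let $\rho$ be an entangled PPT state of two qutrits of rank four, for example any state \eqref{eq:upb}. Then for every $L\ge1$,
\begin{equation}
0<R_L(\rho)\le2^{-\lfloor(L-1)/2\rfloor}\log3 .
\end{equation}
\end{theorem}

\renewcommand{\refname}{Additional Reference}
\end{document}
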